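# Optimal lower Lipschitz bounds for complex and quaternionic phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freeman and Haider showed that the worst local frame bound of a ReLU layer determines its lower Lipschitz bound up to a factor of 2. We determine how far this principle extends to phase retrieval. Over the complex numbers, we find the exact best lower Lipschitz bound in terms of the worst local frame bound and the upper frame bound. We also show that for $m$ measurements, the factor $\sqrt m$ which they removed for ReLU layers is both sufficient and necessary. Over the quaternions, their inequality holds unchanged and its constant is optimal.

## 1. Introduction

The stability of a non-linear measurement operator can be tested in two ways. Locally, one linearizes at an input and computes a lower frame bound, which is an eigenvalue problem. Globally, one has to exclude that two distant inputs give nearly the same output. Reconstruction guarantees need the second test, so we would like to know how much the first one says about it.

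For a ReLU layer with $m$ neurons, let $\kappa_L$ be the optimal lower Lipschitz bound, and let $A_\alpha$ be the least lower frame bound of the weight vectors activated by a single input. Puthawala et al. [11] proved $\kappa_L\ge\sqrt{A_\alpha/(2m)}$ for zero bias. Freeman and Haider [7] removed $m$ by linearizing at the midpoint of two inputs, and obtained
$$\tfrac12\sqrt{A_\alpha}\le\kappa_L\le\sqrt{A_\alpha}.\tag{1}$$
They compare this with the known estimate for real phase retrieval [5], where the frame condition involves two inputs and two collections of vectors. We ask whether a frame bound attached to a single input also controls phase retrieval.

Let $\mathbb F$ be $\mathbb R$, $\mathbb C$, or the quaternions $\mathbb H$, and let $\mathbb S$ be its group of unit scalars. Throughout, $n\ge2$, scalars act on $\mathbb F^n$ from the left, and $\langle x,y\rangle=\sum_jx_j\overline{y_j}$. For a frame $(\phi_i)_{i\in I}$ with $|I|=m$, set
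$$\mathcal M(x)=(|\langle x,\phi_i\rangle|)_{i\in I},\qquad d(x,y)=\min_{\omega\in\mathbb S}\|x-\omega y\|.$$
From now on, $\kappa_L\geq 0$ is the largest number such that $\kappa_L\,d(x,y)\le\|\mathcal M(x)-\mathcal M(y)\|$ for all $x,y$.

An input $z\ne0$ *activates* the coordinates $I(z)=\{i:\langle z,\phi_i\rangle\ne0\}$. The gradients of these coordinates of $\mathcal M$ are the vectors
$$\frac{\langle z,\phi_i\rangle}{|\langle z,\phi_i\rangle|}\,\phi_i,\qquad i\in I(z).$$
They lie in the real Hilbert space $H_z=\{v:\langle v,z\rangle\in\mathbb R\}$. Let $A(z)\ge0$ be their optimal lower frame bound in $H_z$. The analogue of $A_\alpha$ is
$$A=\min_{z\ne0}A(z).\tag{2}$$

For orthogonal $x$ and $y$, every point $\frac12(x+\omega y)$ with $\omega\in\mathbb S$ is a midpoint for $d$. The size of this set of midpoints separates three cases.

**A. Real phase retrieval.** There are two midpoints, and $A$ gives no lower bound on $\kappa_L$.

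**B. Complex phase retrieval.** There is a circle of midpoints. Here (1) fails with any constant. The best substitute is given by the function
$$F(a)=1-\sqrt{1-2a}-(1-a)\arcsin\frac a{1-a},\qquad 0\le a\le\tfrac12.\tag{3}$$

**C. Quaternionic phase retrieval.** There is a 3-sphere of midpoints, and (1) holds.

> **Theorem 1 (Lower Lipschitz bounds).** *Let $(\phi_i)_{i\in I}$ be a frame of $m$ vectors for $\mathbb F^n$ with upper frame bound $B$.*
>
> *(i) If $\mathbb F=\mathbb C$, then $A\le B/2$ and*
> $$\max\Big\{B\,F\Big(\frac AB\Big),\ \frac Am\Big\}\le\kappa_L^2\le A.$$
> *(ii) If $\mathbb F=\mathbb H$, then $\frac12\sqrt A\le\kappa_L\le\sqrt A$.*

> **Theorem 2 (Optimality).**
>
> *(i) For every $a\in(0,\frac12]$ there is a sequence of Parseval frames for $\mathbb C^2$ with $A\to a$ and $\kappa_L^2\to F(a)$.*
>
> *(ii) For every even $m\ge8n-10$ there is a sequence of frames of $m$ vectors for $\mathbb C^n$ with $\liminf A/\kappa_L^2\ge m-8n+14$. For $n=2$ this value is $m-2$.*
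>
> *(iii) There are absolute constants $c_0,C>0$ such that, for every even $m\ge6$ and $0<a\le c_0$, some equal-norm Parseval frame of $m$ vectors for $\mathbb C^2$ has $A\ge a$ and $\kappa_L^2\le C\max\{F(a),a/m\}$.*
>
> *(iv) The constant $\frac12$ in Theorem 1(ii) is optimal, already in $\mathbb H^2$.*

Thus $F$ is the largest continuous function for which Theorem 1(i) holds, and $m$ cannot be replaced by anything below $m-2$ for even $m\ge 6$. No bound in terms of $A$, $B$ and $m$ together is better by more than a constant factor.

For phase retrievable frames, $\sqrt{A(z)}$ is the local lower Lipschitz bound of $\mathcal M$ at $z$, as computed by Balan and Zou [4, Theorems 2.1 and 2.2]. They also prove $\kappa_L>0$ for such frames in $\mathbb C^n$. A characterization of complex stability by pairs of vectors is given in [6].

The closest earlier result is due to Yang, Xiao and Zhu [13]. For rank-one quantum measurements, that is, Parseval frames, they derive the lower Lipschitz bound $\eta/\sqrt2$ on unit vectors from a uniform Fisher information bound $\eta$. In our notation this corresponds to $\kappa_L^2\ge A^2/2$, so a dimension-free bound of quadratic order is due to them. The function $a^2/2$ is the leading term of $F$, and $F(a)>a^2/2$ for all $a>0$. To our knowledge, the exact function $F$, the dependence on $m$, and the quaternionic result are new.

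The exact function also connects to a result of Xia, Xu and Xu [12], who proved that every complex frame has $\kappa_L^2\le(1-\frac\pi4)B$. Since $F(\frac12)=1-\frac\pi4$, a frame whose local bound $A$ is close to its maximum $B/2$ is automatically close to globally optimal.

Section 2 collects properties of the local frame bounds and introduces a family of frames. Section 3 proves each lower bound and follows it with the matching construction.

## 2. Local stability of intensity measurements

### 2.1. Frames and local frame bounds

For $\alpha,\beta\in\mathbb F$, let $q(\alpha,\beta)=(\operatorname{Re}\beta\bar\alpha)^2/|\alpha|^2$ if $\alpha\ne0$, and let $q(0,\beta)=0$. Set
$$Q(z,v)=\sum_{i\in I}q(\langle z,\phi_i\rangle,\langle v,\phi_i\rangle),\qquad T=\{(z,v):\|z\|=\|v\|=1,\ v\in H_z\}.$$
Then $A(z)$ is the minimum of $Q(z,v)$ over unit vectors $v\in H_z$. As $q$ is lower semicontinuous and $T$ is compact, the minimum in (2) is attained and equals $\min_TQ$.

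For a Parseval frame, a unit vector $z$, and $v\perp z$, we have
$$Q(z,\tau z+v)=\tau^2+Q(z,v)\qquad(\tau\in\mathbb R),\tag{4}$$
because the mixed term is $2\tau\operatorname{Re}\langle v,z\rangle=0$.

For the rest of this subsection let $\mathbb F=\mathbb C$. Then
$$q(\alpha,\beta)+q(\alpha,\mathrm i\beta)=|\beta|^2\qquad(\alpha\ne0).\tag{5}$$
Given a unit vector $v$, choose a unit vector $z\perp v$. Both $v$ and $\mathrm iv$ lie in $H_z$, so
$$2A\le\sum_{i\in I}|\langle v,\phi_i\rangle|^2\le B.\tag{6}$$
The space $H_z$ is the real orthogonal complement of $\mathrm i\mathbb Rz$, and adding an element of $\mathrm i\mathbb Rz$ to $v$ does not change $Q(z,v)$. Hence
$$Q(z,v)\ge A(z)\operatorname{dist}(v,\mathrm i\mathbb Rz)^2\qquad\text{for all }v\in\mathbb C^n.\tag{7}$$

**Lemma 2.1.** *If $A(z)\ge a\geq 0$ for all $z$ in a dense subset of $\mathbb C^n\setminus\{0\}$, then $A\ge a$.*

*Proof.* Let $(z,v)\in T$ and $z_t=z+\mathrm itv$. For small $t>0$, the coefficient $\langle z_t,\phi_i\rangle$ vanishes only if $\langle v,\phi_i\rangle=0$. So $Q(\cdot,v)$ is continuous at $z_t$, and (7) gives $Q(z_t,v)\ge a\operatorname{dist}(v,\mathrm i\mathbb Rz_t)^2$. Indices outside $I(z)$ contribute terms $q(\mathrm it\beta,\beta)=0$. Therefore $Q(z_t,v)\to Q(z,v)$ as $t\to0$, while the distance tends to $1$. ∎

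### 2.2. Orthogonal pairs and their midpoints

For $\alpha,\beta\in\mathbb F$, not both zero,
$$\big||\alpha+\beta|-|\alpha-\beta|\big|=\frac{4|\operatorname{Re}\beta\bar\alpha|}{|\alpha+\beta|+|\alpha-\beta|}\le2\sqrt{q(\alpha,\beta)}.\tag{8}$$
If $(z,v)\in T$, then $z+v$ and $z-v$ are orthogonal and at distance $2$. By (8), $4\kappa_L^2\le4Q(z,v)$. This proves the upper bound $\kappa_L^2\le A$ in Theorem 1.

For the lower bounds we use the following result from [1]. We include a proof which also covers $\mathbb H$.

**Theorem 2.2 (Alharbi et al., 2022).** *In the definition of $\kappa_L$ it suffices to consider orthogonal $x$ and $y$.*

*Proof.* Let $d(x,y)>0$. After multiplying $y$ by a unit scalar, $\langle x,y\rangle\ge0$ and $d(x,y)=\|x-y\|$. Put $z=\frac{x+y}2$ and $v=\frac{x-y}2$. Then $v\in H_z$ and $t=\|v\|/\|z\|\in(0,1]$. The vectors $tz\pm v$ are orthogonal and at distance $2\|v\|=d(x,y)$.

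The function $s\mapsto|\alpha+s\beta|+|\alpha-s\beta|$ is even and convex, so
$$\big||t\alpha+\beta|-|t\alpha-\beta|\big|=\frac{4|\operatorname{Re}\beta\bar\alpha|}{|\alpha+\beta/t|+|\alpha-\beta/t|}\le\big||\alpha+\beta|-|\alpha-\beta|\big|.$$
Thus $\|\mathcal M(tz+v)-\mathcal M(tz-v)\|\le\|\mathcal M(x)-\mathcal M(y)\|$. ∎

Now let $x\perp y$, not both zero. Write $\alpha_i=\langle x,\phi_i\rangle$, $\beta_i=\langle y,\phi_i\rangle$ and $J=\{i:|\alpha_i|\ne|\beta_i|\}$. For $\omega\in\mathbb S$, put $z=x+\omega y$ and $v=x-\omega y$. Then $v\in H_z$ and $\|v\|=d(x,y)$, so
$$A\,d(x,y)^2\le Q(z,v)=\sum_{i\in J}\frac{(|\alpha_i|^2-|\beta_i|^2)^2}{|\alpha_i+\omega\beta_i|^2}\qquad\text{for every }\omega\in\mathbb S.\tag{9}$$

### 2.3. A family of frames

Let $d\omega$ be the uniform probability measure on $\mathbb S$, and let $\mu$ be an even probability measure on $[-1,1]$. With respect to $d\mu(h)\,d\omega$, the vectors
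$$\phi_{h,\omega}=\big(\sqrt{1+h},\ \sqrt{1-h}\,\bar\omega\big)$$
form a continuous Parseval frame for $\mathbb F^2$. Define $Q_\mu$ by replacing the sum in $Q$ with this integral, and set $A_\mu=\inf_TQ_\mu$. Identity (4) holds for $Q_\mu$.

Multiplying the two coordinates on the right by unit scalars, or exchanging them, preserves the inner product. It also preserves $Q_\mu$, by the invariance of the measures and because $q(\alpha\eta,\beta\eta)=q(\alpha,\beta)$ for $\eta\in\mathbb S$. In computing $A_\mu$ we may therefore assume that $z_1\ge z_2\ge0$. We then write
$$t=z_1^2-z_2^2,\qquad z^\perp=(z_2,-z_1).$$
The unit vectors in $H_z$ are $\tau z+\gamma z^\perp$ with $\tau\in\mathbb R$, $\gamma\in\mathbb F$ and $\tau^2+|\gamma|^2=1$.

**Lemma 2.3.** *There is a sequence of finite Parseval frames for $\mathbb F^2$ with*
$$\liminf A\ge A_\mu,\qquad\limsup\kappa_L^2\le1-\int\sqrt{1-h^2}\,d\mu.$$

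*Proof.* Approximate $\mu$ and $d\omega$ weakly by finitely supported probability measures that are invariant under a change of sign. Let $\nu_j$ be their products. The vectors $\phi_{h,\omega}$, scaled by the square roots of their $\nu_j$-masses, form a Parseval frame. Testing with $x=e_1$ and $y=e_2$ gives the bound on $\kappa_L$.

Let $(z^{(j)},v^{(j)})\in T$ minimize $Q$ for the $j$-th frame. Along any subsequence on which these converge to some $(z,v)$, the measures $\delta_{(z^{(j)},v^{(j)})}\otimes\nu_j$ converge weakly. The integrand is non-negative and lower semicontinuous, so the portmanteau theorem gives $\liminf A\ge Q_\mu(z,v)\ge A_\mu$ along this subsequence. Compactness of $T$ finishes the proof. ∎

## 3. Optimal lower Lipschitz bounds

### 3.1. Stability of complex phase retrieval

Averaging (9) over the circle of midpoints gives a bound of quadratic order. To obtain the exact function, we use all the circles $z_1x+z_2\omega y$ with $z_1,z_2>0$.

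**Lemma 3.1.** *For $\alpha,\beta\in\mathbb C$, $z_1,z_2>0$ and $v_1,v_2\in\mathbb R$,*
$$\int q(z_1\alpha+z_2\omega\beta,\ v_1\alpha+v_2\omega\beta)\,d\omega=v_1^2|\alpha|^2+v_2^2|\beta|^2-\frac12\Big(\frac{v_1}{z_1}-\frac{v_2}{z_2}\Big)^2\min\{z_1^2|\alpha|^2,z_2^2|\beta|^2\}.$$

*Proof.* This is clear if $\alpha\beta=0$. Otherwise, call the two arguments $Z$ and $V$. For almost every $\omega$,
$$q(Z,V)=|V|^2-\frac{(\operatorname{Im}V\bar Z)^2}{|Z|^2},\qquad\operatorname{Im}V\bar Z=(v_2z_1-v_1z_2)\operatorname{Im}(\omega\beta\bar\alpha).$$
For $0\le\rho\le1$ we have
$$\frac1{2\pi}\int_0^{2\pi}\frac{\sin^2\theta}{|1+\rho e^{\mathrm i\theta}|^2}\,d\theta=\frac12.$$
This follows from the Poisson formula if $\rho<1$, and for $\rho=1$ the integrand is $\frac12(1-\cos\theta)$. Hence the subtracted term has mean
$$\frac{(v_2z_1-v_1z_2)^2|\alpha\beta|^2}{2\max\{z_1^2|\alpha|^2,z_2^2|\beta|^2\}},$$
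which is the claimed expression. ∎

The function (3) enters through the identity
$$1-F(a)=\int_0^\infty\min\Big\{e^{-t},\frac{1-a}{\cosh t}\Big\}\,dt.\tag{10}$$
Indeed, the second entry is the smaller one up to the point where $e^{-t}=\sqrt{1-2a}$, that is, $\tanh t=\frac a{1-a}$, and $\arcsin(\tanh t)$ is a primitive of $1/\cosh t$. Moreover $F(0)=0$ and $F'(a)=\arcsin\frac a{1-a}$. So $F$ is strictly increasing and convex, and $\frac12a^2\le F(a)\le\frac\pi2a^2\le a$.

**Theorem 3.2.** *Let $(\phi_i)_{i\in I}$ be a frame for $\mathbb C^n$ with upper frame bound $B$. For all $x\perp y$,*
$$B\,F(A/B)\,d(x,y)^2\le\|\mathcal M(x)-\mathcal M(y)\|^2.$$

*Proof.* We may assume $A>0$. Write $x=\|x\|u_1$ and $y=\|y\|u_2$ with $u_1,u_2$ orthonormal. Put
$$f_i=|\langle u_1,\phi_i\rangle|,\quad g_i=|\langle u_2,\phi_i\rangle|,\quad P_1=\sum_if_i^2,\quad P_2=\sum_ig_i^2.$$
By (6), $P_1,P_2\in[2A,B]$. Define
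$$W(t)=\sum_i\min\{e^tf_i^2,e^{-t}g_i^2\},\qquad\psi(s)=\sqrt{(P_1-s)(P_2-s)}.$$
Integrating each term gives $\sum_if_ig_i=\frac12\int_{\mathbb R}W(t)\,dt$. We bound $W$ in two ways.

For real $v_1,v_2$, take $z=e^{t/2}u_1+e^{-t/2}\omega u_2$ and $v=v_1u_1+v_2\omega u_2\in H_z$. Averaging $A\|v\|^2\le Q(z,v)$ over $\omega$ with Lemma 3.1 gives
$$\tfrac12(v_1e^{-t/2}-v_2e^{t/2})^2\,W(t)\le v_1^2(P_1-A)+v_2^2(P_2-A).$$
Choosing $v_1=e^{-t/2}/(P_1-A)$ and $v_2=-e^{t/2}/(P_2-A)$, we get
$$W(t)\le2\Big(\frac{e^{-t}}{P_1-A}+\frac{e^t}{P_2-A}\Big)^{-1}.$$
Trivially, we also have $W(t)\le\min\{e^tP_1,e^{-t}P_2\}$. For suitable $t_0,t_1\in\mathbb R$, these two bounds read
$$W(t)\le\min\Big\{\psi(0)e^{-|t-t_0|},\ \frac{\psi(A)}{\cosh(t-t_1)}\Big\}.\tag{11}$$

The superlevel sets of the two functions in (11) are intervals, and two intervals of given lengths overlap most when they are concentric. So the integral of the minimum is largest when $t_0=t_1$. By (10),
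$$\sum_if_ig_i\le\psi(0)\,(1-F(a')),\qquad a'=1-\frac{\psi(A)}{\psi(0)}.$$
Since $P_1,P_2\in[2A,B]$, we have $A/B\le a'\le\frac12$.

Let $K=BF(A/B)\le A$. Convexity of $F$ gives $F(a')\ge a'K/A$. As $\psi$ is concave on $[0,A]$,
$$\sum_if_ig_i\le\Big(1-\frac KA\Big)\psi(0)+\frac KA\,\psi(A)\le\psi(K).$$
We conclude that
$$\begin{aligned}\|\mathcal M(x)-\mathcal M(y)\|^2-K\,d(x,y)^2&=(P_1-K)\|x\|^2+(P_2-K)\|y\|^2-2\|x\|\|y\|\sum_if_ig_i\\&\ge\big(\sqrt{P_1-K}\,\|x\|-\sqrt{P_2-K}\,\|y\|\big)^2\ge0.\qquad∎\end{aligned}$$

Together with Theorem 2.2, this gives the first lower bound in Theorem 1(i).

**Corollary 3.3.** *Every frame for $\mathbb C^n$ satisfies $\kappa_L^2\ge BF(A/B)$.*

The extremal measure makes (11) an equality for every $t$. It consists of a uniform band and two atoms at its edges.

**Proposition 3.4.** *Let $0<a\le\frac12$, $h_0=\frac a{1-a}$, and*
$$\mu=(1-a)\mathbf 1_{[-h_0,h_0]}\,dh+(\tfrac12-a)(\delta_{h_0}+\delta_{-h_0}).$$
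*Then, over $\mathbb C$, we have $A_\mu=a$ and $1-\int\sqrt{1-h^2}\,d\mu=F(a)$.*

*Proof.* The measure has mass $2a+(1-2a)=1$, and
$$\int\sqrt{1-h^2}\,d\mu=(1-a)\Big(\sqrt{1-h_0^2}+\arcsin h_0\Big)=1-F(a).$$

Use the notation of Section 2.3 and put $L=Q_\mu(z,\mathrm iz^\perp)$. By (5), $Q_\mu(z,z^\perp)=1-L$. The mixed term between $z^\perp$ and $\mathrm iz^\perp$ is odd under $\omega\mapsto\bar\omega$ and integrates to zero. With (4), this gives
$$Q_\mu(z,\tau z+\gamma z^\perp)=\tau^2+(1-L)(\operatorname{Re}\gamma)^2+L(\operatorname{Im}\gamma)^2.$$
If $z=e_1$, then $L=\frac12$. Otherwise Lemma 3.1 gives
$$L=\frac1{1-t^2}\int\min\{(1+t)(1+h),(1-t)(1-h)\}\,d\mu=\frac{1-\int|h+t|\,d\mu}{1-t^2}.$$
For $0\le t\le h_0$,
$$\int|h+t|\,d\mu=(1-a)(h_0^2+t^2)+(1-2a)h_0=a+(1-a)t^2,$$
so $L=1-a$. For $h_0\le t<1$ the integral equals $t$, so $L=\frac1{1+t}\in[\frac12,1-a]$. Hence $A_\mu=a$. ∎

Lemma 2.3 now gives Parseval frames with $\liminf A\ge a$ and $\limsup\kappa_L^2\le F(a)$. Since $F(A)\le\kappa_L^2$ and $F$ is continuous and strictly increasing, it follows that $A\to a$ and $\kappa_L^2\to F(a)$. This proves Theorem 2(i).

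### 3.2. Stability and the number of measurements

When there are few measurements, it is better to choose one midpoint in (9) than to average. The right choice comes from the planar case of the weighted strong polarization inequality [8], which extends [2, 10]. We include a short proof, following the idea in [8, 10] of averaging over critical points.

**Lemma 3.5 (Galicer et al., 2026).** *For $p_1,\dots,p_N>0$ and $t_1,\dots,t_N\in\mathbb R$ there is $t\in\mathbb R$ with*
$$\sum_i\frac{p_i^2}{\sin^2(t-t_i)}\le\Big(\sum_ip_i\Big)^2.$$

*Proof.* Adding the weights of points that agree modulo $\pi$ only increases the left side. So assume that the $t_i$ are distinct modulo $\pi$ and that $\sum_ip_i=1$.

The function $G(t)=\sum_ip_i\cot(t-t_i)$ is rational of degree $N$ in $w=e^{2\mathrm it}$, with values $-\mathrm i$ at $w=0$ and $\mathrm i$ at $w=\infty$. Between consecutive real poles it decreases from $+\infty$ to $-\infty$. Its zeros $s_1,\dots,s_N$ modulo $\pi$ are therefore real and simple. Partial fractions give
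$$-\frac1{G(t)}=C+\sum_j\lambda_j\cot(t-s_j),\qquad\lambda_j=-\frac1{G'(s_j)}>0.$$
Evaluating at $w=0$ and $w=\infty$ shows $C=0$ and $\sum_j\lambda_j=1$. Differentiating at $t_i$ gives $\sum_j\lambda_j/\sin^2(t_i-s_j)=1/p_i$. Hence
$$\sum_j\lambda_j\sum_i\frac{p_i^2}{\sin^2(s_j-t_i)}=1,$$
and some $s_j$ has the required property. ∎

**Theorem 3.6.** *Let $(\phi_i)_{i\in I}$ be a frame for $\mathbb C^n$. For all $x\perp y$,*
$$\sqrt A\,d(x,y)\le\|\mathcal M(x)-\mathcal M(y)\|_{\ell_1}.$$

*Proof.* We use (9), which gives the claim directly if $J$ is empty. For $i\in J$, let $p_i=\big||\alpha_i|-|\beta_i|\big|$ and choose $t_i$ such that, for all $t$,
$$|\alpha_i+e^{2\mathrm it}\beta_i|^2=p_i^2\cos^2(t-t_i)+(|\alpha_i|+|\beta_i|)^2\sin^2(t-t_i).$$
For $\omega=e^{2\mathrm it}$, the $i$-th term of (9) is at most $p_i^2/\sin^2(t-t_i)$. Now apply Lemma 3.5. ∎

Theorem 2.2 and the Cauchy–Schwarz inequality complete the proof of Theorem 1(i).

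**Corollary 3.7.** *Every frame of $m$ vectors for $\mathbb C^n$ satisfies $\kappa_L\ge\sqrt{A/m}$.*

In contrast to ReLU layers, the factor $m$ cannot be removed. Let $m=2k$ with $k\ge3$, and let $0<\varepsilon\le1$. Choose $c,s>0$ with $c^2+s^2=1$ and $c/s=e^\varepsilon$. Consider the frame for $\mathbb C^2$ whose coefficients come in the two groups
$$\frac{cz_1-sz_2\omega}{\sqrt k}\quad(\omega^k=1),\qquad\frac{sz_1-cz_2\omega}{\sqrt k}\quad(\omega^k=-1).\tag{12}$$
This is an equal-norm Parseval frame. On the Riemann sphere, its vectors form an antiprism.

**Proposition 3.8.** *The frame (12) has the following properties.*

*(i) $\kappa_L^2\le\varepsilon^2/2$.*

*(ii) $A\ge c_0\min\{\varepsilon,m\varepsilon^2\}$ for an absolute constant $c_0>0$.*

*(iii) For fixed $k$, $\liminf_{\varepsilon\to0}A/\varepsilon^2\ge k-1$.*

*Proof.* Testing with $e_1,e_2$ gives $\kappa_L^2\le(c-s)^2=1-1/\cosh\varepsilon\le\varepsilon^2/2$, which is (i).

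By Lemma 2.1, it suffices to bound $A(z)$ for unit vectors $z$ with $z_1z_2\ne0$ and no vanishing coefficient. By (4), and since $Q(z,v)\le\|v\|^2$, we have $A(z)=Q(z,v)$ for some unit vector $v\perp z$. Write $v=\lambda z+\nu u$ with $u=(z_1,-z_2)$ and $\lambda,\nu\in\mathbb C$. From $|\det(z,v)|=1$ we get $|\nu|=1/(2|z_1z_2|)$.

Let $Z,U,V\in\mathbb C^m$ be the coefficient vectors of $z,u,v$. With all operations taken coordinatewise, $Q(z,v)=\|\operatorname{Re}(V\bar Z)/Z\|^2$ and
$$\frac{\operatorname{Re}(V\bar Z)}Z=\nu r+\tfrac12(\bar V+\lambda\bar Z-\nu\bar U),\qquad r=\frac{\operatorname{Re}(U\bar Z)}Z.$$
Let $E\subset\mathbb C^m$ be the two-dimensional complex subspace of conjugated coefficient vectors. Then
$$A(z)\ge\frac{\operatorname{dist}(r,E)^2}{4|z_1z_2|^2}.\tag{13}$$

To compute this distance, set $(\alpha_1,\beta_1)=(cz_1,sz_2)$, $(\alpha_2,\beta_2)=(sz_1,cz_2)$, and
$$p_1=\frac{|\alpha_1|^2-|\beta_1|^2}{\alpha_1^k-\beta_1^k},\qquad p_2=\frac{|\alpha_2|^2-|\beta_2|^2}{\alpha_2^k+\beta_2^k}.$$
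The denominators are non-zero because no coefficient of $z$ vanishes. On group $l\in\{1,2\}$,
$$r(\omega)=\frac{|\alpha_l|^2-|\beta_l|^2}{\sqrt k\,(\alpha_l-\beta_l\omega)}=p_l\sum_{j=0}^{k-1}\alpha_l^{k-1-j}\beta_l^j\,\frac{\omega^j}{\sqrt k}.$$
The functions $\omega^j/\sqrt k$ form an orthonormal basis on each group, so each frequency $j$ carries a copy of $\mathbb C^2$. The space $E$ is spanned by $(c,s)$ at frequency $0$ and by $(s,-c)$ at frequency $k-1$. Therefore
$$\begin{aligned}\operatorname{dist}(r,E)^2={}&\sum_{l=1}^2|p_l|^2\sum_{j=1}^{k-2}|\alpha_l|^{2(k-1-j)}|\beta_l|^{2j}\\&+c^2s^2|z_1|^{2k-2}\,|c^{k-2}p_1-s^{k-2}p_2|^2\\&+c^2s^2|z_2|^{2k-2}\,|s^{k-2}p_1+c^{k-2}p_2|^2.\end{aligned}\tag{14}$$

For (ii), let $M_l\le1$ be the larger of $|\alpha_l|,|\beta_l|$, and let $\rho_lM_l$ be the smaller. Then $|p_l|\ge\frac12M_l^{2-k}(1-\rho_l^2)$, so the $l$-th term in the first line of (14) is at least
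$$\tfrac14\rho_l^2M_l^2(1-\rho_l^2)(1-\rho_l^{2k-4}).$$
Since $\rho_lM_l\ge|\alpha_l\beta_l|=cs|z_1z_2|$, inequality (13) gives
$$A(z)\ge\frac{c^2s^2}{16}(1-\rho_l^2)(1-\rho_l^{m-4}),\qquad l=1,2.\tag{15}$$
As $|\alpha_1/\beta_1|=e^{2\varepsilon}|\alpha_2/\beta_2|$, one of the $\rho_l$ is at most $e^{-\varepsilon}$. Now (ii) follows from $c^2s^2\ge\frac1{10}$, $m-4\ge m/3$, and $1-e^{-x}\ge\frac12\min\{1,x\}$ for $x\geq 0$.

For (iii), take any sequence $\varepsilon\to0$ and vectors $z=z(\varepsilon)$ as above. We may assume $A(z)\le k\varepsilon^2$. Then (15) forces $\rho_l\to1$, so $c,s,|z_1|,|z_2|$ all tend to $2^{-1/2}$. Viewing (14) as a Hermitian form in $(p_1,p_2)$, the parallelogram law gives
$$\operatorname{dist}(r,E)^2=(k-1+o(1))\,4^{1-k}(|p_1|^2+|p_2|^2).$$
On the other hand,
$$p_1(\alpha_1^k-\beta_1^k)-p_2(\alpha_2^k+\beta_2^k)=c^2-s^2=\tanh\varepsilon.$$
Since $\alpha_1-\alpha_2\to0$, $\beta_1-\beta_2\to0$, and all four moduli tend to $\frac12$, we have
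$$|\alpha_1^k-\beta_1^k|^2+|\alpha_2^k+\beta_2^k|^2\to4^{1-k}.$$
By Cauchy–Schwarz, $4^{1-k}(|p_1|^2+|p_2|^2)\ge(1-o(1))\varepsilon^2$. Inserting this into (13) proves (iii). ∎

*Proof of Theorem 2(ii) and (iii).* For (iii), take $\varepsilon=\max\{a/c_0,\sqrt{a/(c_0m)}\}$ in Proposition 3.8 and use $F(a)\ge a^2/2$. For $n=2$, statement (ii) follows from parts (i) and (iii) of the proposition.

Let $n\ge3$ and regard (12) as a family in $\mathbb C^2\subset\mathbb C^n$. Put $u_\pm=e_1\pm e_2$, and add the fixed family $\Psi$ consisting of

- the vectors $u_\pm$;
- the vectors $u_\pm+e_l$ and $u_\pm+\mathrm ie_l$ for $3\le l\le n$;
- $4(n-2)-2$ vectors in $\operatorname{span}\{e_3,\dots,e_n\}$ that do phase retrieval on this space.

The last family exists because $4N-2$ generic vectors do phase retrieval on $\mathbb C^N$ [3]. The enlarged frame has $m=2k+8(n-2)$ vectors. The coefficients of $e_1$ and $e_2$ against $\Psi$ have equal magnitudes, so we still have $\kappa_L^2\le\varepsilon^2/2$.

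Suppose that $x$ and $y$ have equal magnitudes against $\Psi$. After multiplying $y$ by a unit scalar, $x_l=y_l$ for $l\ge3$. If one such $x_l$ is non-zero, the magnitudes determine $\langle x,u_\pm\rangle\overline{x_l}$ by polarization, and so $x=y$. Thus either $d(x,y)=0$ or $x,y\in\mathbb C^2$. Applying this to $z\pm v$ and using (8), we see that $\Psi$ contributes zero to $Q$ at $(z,v)\in T$ only if $z,v\in\mathbb C^2$.

Let $(z,v)\in T$ minimize $Q$ for the enlarged frame. By Corollary 3.7, $A\to0$ as $\varepsilon\to0$. By lower semicontinuity, all limit points of these minimizers have $z,v\in\mathbb C^2$. Let $P$ be the projection onto $\mathbb C^2$. Then (7) and Proposition 3.8(iii) give
$$A\ge(k-1-o(1))\,\varepsilon^2\operatorname{dist}(Pv,\mathrm i\mathbb RPz)^2=(k-1-o(1))\,\varepsilon^2.$$
Hence $\liminf A/\kappa_L^2\ge2k-2=m-8n+14$. ∎

Two finer questions are not settled by these constructions.

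**Problem 3.9.** *For even $m\ge6$, the supremum of $A/\kappa_L^2$ over phase retrievable frames of $m$ vectors for $\mathbb C^2$ lies in $[m-2,m]$. What is its value? Is $F$ also optimal in each fixed dimension $n\ge3$?*

### 3.3. Stability of quaternionic phase retrieval

The loss in the complex case arises because the kernel $|1+\omega|^{-2}$ behind (9) is not integrable on the circle. It is integrable on the 3-sphere. In fact, $|\cdot|^{-2}$ is harmonic on $\mathbb R^4\setminus\{0\}$, so the mean value property and $|\alpha+\omega\beta|=|\bar\omega\alpha+\beta|$ give
$$\int\frac{d\omega}{|\alpha+\omega\beta|^2}=\frac1{\max\{|\alpha|,|\beta|\}^2}\qquad(\alpha,\beta\in\mathbb H,\ |\alpha|\ne|\beta|).\tag{16}$$

**Theorem 3.10.** *Let $(\phi_i)_{i\in I}$ be a frame for $\mathbb H^n$. For all $x\perp y$,*
$$\tfrac14A\,d(x,y)^2\le\|\mathcal M(x)-\mathcal M(y)\|^2.$$

*Proof.* Averaging (9) with (16) gives
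$$A\,d(x,y)^2\le\sum_{i\in J}(|\alpha_i|-|\beta_i|)^2\Big(\frac{|\alpha_i|+|\beta_i|}{\max\{|\alpha_i|,|\beta_i|\}}\Big)^2\le4\|\mathcal M(x)-\mathcal M(y)\|^2.\qquad∎$$

By Theorem 2.2, this proves Theorem 1(ii). The constant is attained in the limit by the following frames.

**Proposition 3.11.** *Over $\mathbb H$, the measure $\mu=\frac12(\delta_h+\delta_{-h})$ satisfies $A_\mu\ge(2-o(1))h^2$ as $h\downarrow0$.*

*Proof.* Put $c=\sqrt{(1+h)/2}$ and $s=\sqrt{(1-h)/2}$, and use the notation of Section 2.3. We have
$$Q_\mu(z,\gamma z^\perp)=\sum_\pm\int q(Z_\pm,V_\pm)\,d\omega,$$
where $Z_+=cz_1+sz_2\omega$ and $V_+=\gamma(cz_2-sz_1\omega)$, and $Z_-,V_-$ arise by exchanging $c$ and $s$. Let $\gamma_0,\omega_0$ denote real parts and $\gamma',\omega'\in\mathbb R^3$ imaginary parts. Multiplying out,
$$\operatorname{Re}(V_\pm\overline{Z_\pm})=\pm\gamma_0hz_1z_2+cs\,(\gamma'\cdot\omega'-t\gamma_0\omega_0).$$
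Also $|Z_-|\le|Z_+|\le1$, since $|Z_+|^2-|Z_-|^2=ht\ge0$. The four real coordinates of $\omega$ are orthogonal with mean square $\frac14$. Together with (16), this gives
$$\begin{aligned}Q_\mu(z,\gamma z^\perp)&\ge2\gamma_0^2h^2z_1^2z_2^2\int\frac{d\omega}{|Z_+|^2}+2c^2s^2\int(\gamma'\cdot\omega'-t\gamma_0\omega_0)^2\,d\omega\\&=\gamma_0^2\Big(\frac{h^2(1-t)}{c^2}+\frac{c^2s^2t^2}2\Big)+\frac{c^2s^2}2|\gamma'|^2.\end{aligned}$$
Minimizing over $t$, the coefficient of $\gamma_0^2$ is at least
$$\frac{h^2}{c^2}-\frac{h^4}{2c^6s^2}=(2-o(1))h^2.$$
The coefficient of $|\gamma'|^2$ tends to $\frac18$, and (4) accounts for the direction $z$. ∎

Since $1-\sqrt{1-h^2}=(\frac12+o(1))h^2$, Lemma 2.3 gives finite Parseval frames for $\mathbb H^2$ with $A/\kappa_L^2$ arbitrarily close to $4$. This proves Theorem 2(iv).

### 3.4. Stability of real phase retrieval – revisited

Over $\mathbb R$, the measure in Proposition 3.11 with $0<h<1$ gives the Parseval frame
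$$\tfrac1{\sqrt2}(c,\pm s),\qquad\tfrac1{\sqrt2}(s,\pm c).$$
No two of these vectors are parallel. So the frame does phase retrieval, and every non-zero input activates at least three vectors. Each vector has squared norm $\frac12$, and hence $A=\frac12$ for every $h$. On the other hand, $\kappa_L\le c-s\to0$ as $h\to0$.

Thus no positive function of $A$, $B$ and $m$ bounds $\kappa_L$ from below over $\mathbb R$. This explains why the real estimates in [5, 7] involve two collections of frame vectors. By Theorem 1, the real numbers are the only one of the three scalar fields where the frame bounds at single inputs do not suffice.
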